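# How Many Piers Should a Bridge Have? Optimal Designs for Estimating a Ratio of Normalizing Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimator of a ratio of normalizing constants can pool draws from any number of distributions, including distributions beyond the two being compared. We ask which ones should be sampled. The draws are independent, the candidates form a regular one-parameter exponential family, and the criterion is the asymptotic variance at the true baseline measure. We first characterize the optimal designs through a dual problem of variance stabilization. We then prove that every optimal design uses finitely many distributions if the sufficient statistic is bounded on one side, so that no continuous path is optimal. When the whole family is available, the normal family is the only one in which, for every pair of targets, an optimal design stays between them. For exponential distributions with unrestricted rates, a single sampler is optimal exactly when the ratio of the target means is at most $(3+\sqrt5)/2$. Below this threshold its mean exceeds both target means. For gamma distributions with fixed shape and unrestricted rates, an optimal design uses at least of order $L\log L$ samplers, where $L$ is the logarithm of that ratio.

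*Key words and phrases.* Bridge sampling; Equivalence theorem; Exponential family; Optimal design; Path sampling; Thermodynamic length; Variance stabilization.

## 1. Introduction and overview

1.1. **Where should the draws be made?** Let $q_\theta=e^{\theta T}$ be unnormalized densities with respect to a baseline measure $\mu$, with normalizing constants $c(\theta)$ and distributions $P_\theta$. Free energy differences and Bayes factors are commonly computed as $c(b)/c(a)$ for two members of such a family. The usual method samples a ladder of distributions leading from $P_a$ to $P_b$. The draws are combined by the maximum likelihood estimator of Kong et al. (2003), known in chemistry as MBAR (Shirts and Chodera, 2008). For two samples it is the estimator of Bennett (1976) and Meng and Wong (1996).

Kong et al. (2006, Section 3.4) noticed that a ladder need not rest on its ends. Among three Poisson samplers, the allocation minimizing the average variance of the pairwise contrasts gave no draws to the first. They called the result a cantilever.

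This example suggests a question about the whole family. Call the sampled parameter values the *piers*, and let their number, positions and weights all be free. What does the best design for $c(b)/c(a)$ look like? Finer ladders approach a continuous path, so one might expect the best design to be a path from $a$ to $b$. This is true for the normal family, but it is exceptional.

1.2. **A review of earlier work.** The standard guide to placing intermediate distributions is the thermodynamic length

$$\Lambda=\int_a^b \{\operatorname{Var}_\theta T\}^{1/2}\,d\theta. \tag{1.1}$$

Path sampling with $n$ optimally spaced draws has asymptotic variance $\Lambda^2/n$; see Gelman and Meng (1998) and Shenfeld et al. (2009). Syed et al. (2024) develop a dense-schedule theory for sequential Monte Carlo.

For a fixed number of distributions, Hahn and Then (2009) study the allocation between two samples, and Reinhardt and Grubmüller (2020) optimize the form of the intermediates for stepwise estimators. For a given design, Micaletto (2026) expresses the likelihood variance through an effective resistance and proves finite-sample bounds. Kolmogorov (2018) and Guo et al. (2026) bound the worst-case order of the number of draws. We know of no earlier description of the design that exactly minimizes the likelihood variance over a continuous family.

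Some of our tools are classical. The duality of Section 2 follows Elfving (1952) and Kiefer and Wolfowitz (1960). Proving discreteness through analyticity goes back to Ghosh (1964) for least favorable priors and Smith (1971) for channel capacity. Those discreteness arguments start from a compact parameter set. Here the set may be noncompact, and we must also prove that piers cannot drift to its ends.

1.3. **Outline.** Section 2 gives the equivalence theorem. Section 3 states the main result on the number of piers, which is proved in the Appendix. Section 4 shows that short spans usually require a pier outside the span, and characterizes the normal family. Section 5 treats exponential and gamma samplers, and Section 6 lists what remains open.

## 2. Optimal designs and variance stabilization

2.1. **The variance of a design.** We assume throughout that $T$ is not constant and that the family is *regular*, meaning that

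$$\Omega=\{\theta:c(\theta)<\infty\}=(\omega_-,\omega_+)$$

is open. The available samplers form an interval $\Theta\subset\Omega$ that is closed relative to $\Omega$, and $a<b$ belong to $\Theta$. Both $\Theta=[a,b]$ and $\Theta=\Omega$ are allowed.

A *design* is a probability measure $\xi$ on $\Theta$, and its piers are the points of its support. Write $P_\theta g$ for the mean of $g$, and put

$$\Delta g=P_bg-P_ag,\qquad \mathcal I_\xi(g)=\int\operatorname{Var}_\theta(g)\,\xi(d\theta).$$

Suppose a fraction $f_j$ of $n$ independent draws comes from $P_{\theta_j}$, for $j=1,\dots,k$. Then $\mathcal I_\xi$ is the quadratic form of the Fisher information measure of Kong et al. (2003). By Kong et al. (2006, (3.1) and Section 3.3), the asymptotic variance of $\log\{\hat c(b)/\hat c(a)\}$ is $\Delta^\top\mathcal I_\xi^-\Delta/n$. In variational form this is $V(\xi)/n$, where

$$V(\xi)=\sup_g\frac{(\Delta g)^2}{\mathcal I_\xi(g)}=\sup_g\,\{2\Delta g-\mathcal I_\xi(g)\} \tag{2.1}$$

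and $g$ ranges over bounded nonconstant functions. We use (2.1) to define $V$ for every design. A design is *optimal* if it minimizes $V$.

Conditioning $g$ on $T$ preserves its means and does not increase its variances. We may therefore take the sample space to be $\mathbb R$, with $T(x)=x$ and densities $p_\theta(x)=e^{\theta x}/c(\theta)$.

Let $x_-<x_+$ be the possibly infinite ends of the support of $\mu$. As $\theta\uparrow\omega_+$, the distribution $P_\theta$ converges weakly to the point mass at $x_+$ on the extended line. When $\omega_+$ is finite, this holds because regularity forces $c(\theta)\to\infty$. The same is true at the lower end.

2.2. **An equivalence theorem.** The dual problem is to separate the two target means as far as possible while keeping the variance at most one under every available sampler.

**Theorem 2.1.** *An optimal design exists. Let $D^2$ be the minimum of $V$, with $D>0$. There is a function $h$, unique up to an additive constant and $\mu$-null sets, such that $\Delta h=D$ and*

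$$\operatorname{Var}_\theta h\le1\quad\text{for all }\theta\in\Theta. \tag{2.2}$$

*Every optimal design $\xi$ satisfies*

$$\operatorname{Var}_\theta h=1\quad\text{at every pier }\theta, \tag{2.3}$$

$$\int\operatorname{Cov}_\theta(h,g)\,\xi(d\theta)=\Delta g/D\quad\text{for every bounded }g. \tag{2.4}$$

*Conversely, if a design $\xi$, a function $h$ and a constant $D>0$ satisfy (2.2)–(2.4), then $\xi$ is optimal and $V(\xi)=D^2=(\Delta h)^2$.*

*Proof.* Let $\mathcal C$ be the class of continuous functions on $[-\infty,\infty]$. Every bounded measurable function is a bounded $\mu$-almost everywhere limit of members of $\mathcal C$, so the supremum in (2.1) may be restricted to $\mathcal C$. Truncation does not increase a variance, so it may also be extended to all $g$ that are integrable under $P_a$ and $P_b$ and have $\mathcal I_\xi(g)<\infty$.

The measure $\min(P_a,P_b)$ has positive mass. Integrating

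$$(\Delta g)^2\le2(g-P_ag)^2+2(g-P_bg)^2$$

against it shows that equal allocation to $a$ and $b$ has finite $V$.

For $g\in\mathcal C$, the map $\theta\mapsto\operatorname{Var}_\theta g$ is continuous and vanishes at the ends of $\Omega$. Hence $\mathcal I_\xi(g)$ is continuous in $\xi$ on the vaguely compact set of subprobability measures on $\Theta$. It follows that $V$ is lower semicontinuous and attains its minimum there. The minimum is positive because $\Delta\ne0$. Since $V(t\xi)=V(\xi)/t$, a minimizer has total mass one.

The expression $2\Delta g-\mathcal I_\xi(g)$ is concave in $g$ and affine in $\xi$. The minimax theorem (Sion, 1958) therefore gives

$$D=\sup\{\Delta g:\ g\in\mathcal C,\ \operatorname{Var}_\theta g\le1\text{ on }\Theta\}.$$

A maximizing sequence, centered under $P_a$, is bounded in $L^2(P_a+P_b)$. By Mazur's lemma, suitable convex combinations converge in this space and almost everywhere to a function $h$. Then $\Delta h=D$. Fatou's lemma, applied to

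$$\operatorname{Var}_\theta g=\tfrac12\iint\{g(x)-g(y)\}^2\,P_\theta(dx)P_\theta(dy),$$

gives (2.2).

Now let $\xi$ be optimal. Taking $g=Dh$ in (2.1) gives $\mathcal I_\xi(h)\ge1$, so equality holds. The map $\theta\mapsto\operatorname{Var}_\theta h$ is continuous on $\Theta$ by dominated convergence, and (2.3) follows. Moreover, $Dh$ attains the second supremum in (2.1), and (2.4) is the first-order condition. Two maximizers differ by a function with $\mathcal I_\xi=0$, which is constant almost everywhere. This proves uniqueness.

For the converse, applying (2.4) to truncations of $h$ gives $\Delta h=D$. By (2.2), every design then has $V\ge D^2$. The Cauchy–Schwarz inequality in (2.4) gives $V(\xi)\le D^2$. □

We call $h$ the *stabilizer* and write $m(\theta)=P_\theta h$. For an optimal design, put

$$p_\xi(x)=\int p_\theta(x)\,\xi(d\theta),\qquad \pi_x(d\theta)=\frac{p_\theta(x)\,\xi(d\theta)}{p_\xi(x)}.$$

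Since $P_\theta|h-m(\theta)|\le1$, Fubini's theorem turns (2.4) into the identity

$$h(x)=\int m(\theta)\,\pi_x(d\theta)+\frac{p_b(x)-p_a(x)}{D\,p_\xi(x)}. \tag{2.5}$$

The integrals converge absolutely for $\mu$-almost every $x$. We use the version of $h$ defined by (2.5) wherever they do.

## 3. The number and reach of the piers

3.1. **A finiteness theorem.** By (2.3), the variance of the stabilizer attains its maximum at every pier. Infinitely many piers can therefore occur only under restrictive conditions.

**Theorem 3.1.** *Every optimal design $\xi$ has compact support in $\Omega$. If it has infinitely many piers, then all of the following hold:*

*(i) $T$ is unbounded both above and below;*

*(ii) $\xi$ gives mass one to the open interval $(a,b)$;*

*(iii) $\operatorname{Var}_\theta h=1$ for every $\theta\in\Theta$.*

*In particular, if $T$ is bounded on one side, every optimal design has finitely many piers.*

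The proof is in the Appendix. The last statement covers regular families in which $T$ is an energy bounded below, a log likelihood bounded above, or a count. In these problems every continuous path, traversed at any speed, is strictly inferior to some finite design. This remains true when the path's draws are analyzed by maximum likelihood.

3.2. **How far the design must reach.** A design may omit a target, but in many families it cannot stop short of the target on the unbounded side.

**Proposition 3.2.** *Suppose $\Theta\supset[a,\omega_+)$. If $\omega_+<\infty$, or if $T$ is integer-valued and unbounded above, then every optimal design has a pier in $[b,\omega_+)$.*

*Proof.* Suppose the largest pier is $b-\gamma$, with $\gamma>0$. By Theorem 3.1, the first term in (2.5) is bounded. The second is

$$\frac{R(x)}{D}\left\{1-\frac{c(b)}{c(a)}e^{(a-b)x}\right\},\qquad R=\frac{p_b}{p_\xi},$$

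and $R'/R=b-\int\theta\,\pi_x(d\theta)\ge\gamma$. Thus $h$ is bounded above on the negative half-line. As $x\to\infty$, it grows at least as fast as a positive multiple of $e^{\gamma x}$, and $h(x+1)-h(x)\to\infty$.

If $\omega_+<\infty$, then $h\notin L^2(P_\theta)$ for $\theta$ close to $\omega_+$. This contradicts (2.2).

In the integer case, take a large integer $x$ and choose $\theta\in[a,\omega_+)$ with $P_\theta(T\le x)=1/2$. On the integers up to $x$ we have $h\le h(x)$, and on the others $h\ge h(x+1)$. Hence

$$\operatorname{Var}_\theta h\ge\{h(x+1)-h(x)\}^2/4>1,$$

again contradicting (2.2). □

For example, when all Poisson samplers are available, an optimal design uses finitely many of them. At least one has a mean no smaller than either target mean.

## 4. Bridges and cantilevers

4.1. **Short spans.** When the targets are close, sampling between them seems the natural choice. It is not optimal unless they lie where $T$ is most variable.

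**Theorem 4.1.** *Suppose $\operatorname{Var}_{\theta'}T>\operatorname{Var}_aT$ for some $\theta'\in\Theta$. For all $b>a$ in $\Theta$ sufficiently close to $a$, every optimal design has finitely many piers, and at least one lies outside $[a,b]$.*

*Proof.* Suppose there are $b_n\downarrow a$ with optimal designs carried by $[a,b_n]$. Let $D_n^2$ be their variances and $h_n$ their stabilizers, centered under $P_a$. Put $\sigma^2=\operatorname{Var}_aT$. Taking $g=T$ in (2.1) gives

$$D_n\ge(b_n-a)\{\sigma+o(1)\}.$$

On the other hand, $D_n=P_a\{h_n(p_{b_n}/p_a-1)\}$, and

$$\frac{p_{b_n}/p_a-1}{b_n-a}\longrightarrow T-P_aT\quad\text{in }L^2(P_a).$$

The $h_n$ have norm at most one in this space. Their inner products with the unit vector $(T-P_aT)/\sigma$ therefore tend to one, so they converge to that vector. Along a subsequence they converge almost everywhere.

Fatou's lemma and (2.2) now give $\operatorname{Var}_{\theta'}T\le\sigma^2$, a contradiction. Finiteness follows from Theorem 3.1(ii). □

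4.2. **A characterization of the normal family.** We can now identify the family for which the picture of a path joining the targets is always correct.

**Theorem 4.2.** *Let $\Theta=\Omega$. The following conditions are equivalent:*

(I) *$T$ is normally distributed under each $P_\theta$;*

(II) *for every $a<b$, some optimal design has infinitely many piers;*

(III) *for every $a<b$, some optimal design is carried by $[a,b]$;*

(IV) *for some $a<b$, the minimum variance $D^2$ equals $\Lambda^2$.*

*Under these conditions, the unique optimal design is uniform on $[a,b]$. Otherwise $D<\Lambda$ for every $a<b$.*

*Proof.* Assume (I), with variance $\sigma^2$. Let $h=T/\sigma$ and let $\xi$ be uniform on $[a,b]$. Since $\operatorname{Cov}_\theta(T,g)=dP_\theta g/d\theta$, conditions (2.2)–(2.4) hold with $D=\sigma(b-a)=\Lambda$. This proves (II)–(IV).

For uniqueness, take $g(x)=e^{iux}$ in (2.4). We have $\operatorname{Cov}_\theta(h,g)=iu\sigma P_\theta g$, so (2.4) determines the characteristic function of any optimal design.

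Theorem 3.1 shows that (II) implies (III). Under (III), Theorem 4.1 makes every $a$ a global maximum of $\operatorname{Var}_\theta T$. The variance is then constant, so $\log c$ is quadratic and (I) holds.

Finally,

$$D=\int_a^b\operatorname{Cov}_\theta(h,T)\,d\theta\le\Lambda.$$

Equality forces $h$ to be affine in $T$, with unit variance on $[a,b]$. Then $\operatorname{Var}_\theta T$ is constant on that interval, and hence everywhere by analyticity. Thus (IV) implies (I). □

## 5. Exponential and gamma samplers

5.1. **An exact solution.** Example 2 of Kong et al. (2006, Section 4.1) compares two exponential distributions. Let their rates be $\alpha<\beta$, and allow a sampler of any rate $s>0$. In this subsection we index distributions by their rates, so $\Delta=P_\alpha-P_\beta$. Write $\varphi=(1+\sqrt5)/2$.

**Theorem 5.1.** *For exponential samplers with unrestricted rates, a design with one pier is optimal if and only if $\beta/\alpha\le\varphi^2$. In that case the optimal design is unique, and its rate $s$ minimizes*

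$$V(s)=\frac{(\beta-\alpha)^2(s^2+Z)}{2sZ(\alpha+\beta-s)},\qquad Z=(2\alpha-s)(2\beta-s), \tag{5.1}$$

*over $0<s<2\alpha$. This rate satisfies $s<\alpha$ when $\beta/\alpha<\varphi^2$, and $s=\alpha$ at the threshold.*

*Proof.* For $s<2\alpha$, put $g_s=(p_\alpha-p_\beta)/p_s$. Then $\operatorname{Cov}_s(g_s,g)=\Delta g$ for bounded $g$. The design with the single pier $s$ thus has variance $\operatorname{Var}_sg_s$, and integration gives (5.1). By Theorem 2.1, this design is optimal if and only if $t=s$ maximizes $\operatorname{Var}_tg_s$ over $t>0$. By Proposition 3.2, only $s\le\alpha$ need be considered.

*Stationary points.* For $0<s\le\alpha$, put

$$u=\alpha-s,\qquad v=\beta-s,\qquad w=u+v,\qquad \tau=s+w.$$

Logarithmic differentiation of (5.1) shows that $V'(s)$ has the sign of

$$G=2\tau-\frac{2wZ}{s^2+Z}-\frac{wZ}{s\tau}.$$

To examine a particular $s$, rescale so that $w=1$. Then $\kappa=uv$ lies in $[0,1/4]$, and $Z=s^2+2s+4\kappa\le\tau^2$.

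The expression $G$ decreases in $\kappa$ and equals $2(s^2+s-1)/(s+1)$ at $\kappa=0$. For $s\ge1$ we have $G>2s-1-1/s\ge0$. In the original scale, every stationary point in $(0,\alpha]$ therefore satisfies

$$1/\varphi\le s/w<1. \tag{5.2}$$

Since $s/w\le\alpha/(\beta-\alpha)$, such a point can exist only if $\beta/\alpha\le1+\varphi=\varphi^2$. This proves necessity.

Conversely, the formula at $\kappa=0$ shows that $V'(\alpha)>0$ when $\beta/\alpha<\varphi^2$, and that $V'(\alpha)=0$ at the threshold. As $V(s)\to\infty$ when $s\downarrow0$, there is a stationary point $s<\alpha$ in the first case. In the second, take $s=\alpha$.

*Global optimality.* Fix this stationary point and rescale so that $w=1$. By (2.1), $V(t)\ge2\Delta g_s-\operatorname{Var}_tg_s$, with equality at $t=s$. Hence $s$ is also a stationary point of $t\mapsto\operatorname{Var}_tg_s$.

We have $sg_s=\alpha e^{-ux}-\beta e^{-vx}$ and

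$$\operatorname{Cov}_t(e^{-ux},e^{-vx})=\frac{tuv}{(t+u)(t+v)(t+u+v)}.$$

Combining the three covariance terms gives $\operatorname{Var}_t(sg_s)=(\beta-\alpha)^2\,tN(t)/Q(t)$, where

$$2N(t)=(\tau t^2+3\kappa t-2\kappa s)^2+(\tau t+\kappa)^2(t^2+2t+4\kappa),$$

$$Q(t)=(t+1)(t^2+2t+4\kappa)(t^2+t+\kappa)^2.$$

By (5.1), the value of $tN(t)/Q(t)$ at $t=s$ is

$$\ell=\frac{s}{2(s+1)}\left(1+\frac{s^2}{Z}\right).$$

From (5.2) and $s^2/Z\le1/3$, we get $1/6<\ell<1/3$. The polynomial $\ell Q(t)-tN(t)$ has a double root at $s$, and its coefficients are as follows.

| Power | Coefficient |
|---|---|
| $t^0$ | $4\ell\kappa^3$ |
| $t^1$ | $\kappa^2\{\ell(10+4\kappa)-2(s^2+\kappa)\}$ |
| $t^2$ | $\kappa\{\ell(8+19\kappa)-\kappa(5-2s)\}$ |
| $t^3$ | $\ell(2+22\kappa+9\kappa^2)-\kappa(4\tau+5\kappa)$ |
| $t^4$ | $\ell(7+20\kappa)-\tau(\tau+4\kappa)$ |
| $t^5$ | $\ell(9+6\kappa)-\tau^2$ |
| $t^6$ | $5\ell$ |
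| $t^7$ | $\ell$ |

The coefficient of $t$ is nonnegative, because

$$\frac{s^2+\kappa}{5+2\kappa}\le\frac{4s^2+1}{22}<\frac{s}{2(s+1)}<\ell.$$

The middle inequality holds at $s=1/2$ and $s=1$, and hence between them by convexity. The coefficient of $t^2$ is nonnegative because $8\ell>1\ge\kappa(5-2s)$. The coefficient of $t^4$ is negative because $\tau>1.6$ and

$$2.56+6.4\kappa>(7+20\kappa)/3.$$

Whatever the signs at $t^3$ and $t^5$, the coefficients therefore change sign only twice. By Descartes' rule, the double root is the only positive root. Thus $\operatorname{Var}_tg_s<\operatorname{Var}_sg_s$ for every $t\ne s$. Theorem 2.1 gives optimality, and (2.3) gives uniqueness. □

5.2. **A numerical example.** Take $\alpha=1$ and $\beta=2$. The table gives $n$ times the asymptotic variance of the estimated log ratio.

| Method | Variance |
|---|---|
| Path sampling with optimal spacing | $(\log2)^2=0.480$ |
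| Maximum likelihood, equal allocation to the targets | $4\{(2-\log3)^{-1}-1\}=0.438$ |
| All draws at rate $1$ | $0.333$ |
| Optimal design, all draws at rate $0.89$ | $0.327$ |

The optimal design samples neither target, nor anything between them. As $\beta/\alpha\downarrow1$, numerical minimization of (5.1) gives $s/\alpha\approx0.64$ and $D^2/\Lambda^2\approx0.70$. In the same limit, taking $g=T$ in (2.1) shows that every design within the span has $V\ge\{1+o(1)\}\Lambda^2$.

5.3. **Long spans.** A common rule keeps the overlap of neighboring samplers fixed. In a scale family, this makes the number of piers proportional to $L=\log(\beta/\alpha)$. The optimal number, though finite, grows faster.

Similar superlinear growth was predicted for amplitude-constrained channels by Abbott and Machta (2019). Wang, Barletta and Dytso (2025) proved a lower bound of this kind for the Gaussian channel. As in that setting, our argument uses the fact that a mixture with few components cannot be very flat.

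**Theorem 5.2.** *Consider gamma samplers with fixed shape $\nu>0$ and unrestricted rates. There is a constant $c_\nu>0$ such that, whenever $L\ge2$, every optimal design has a finite number $k$ of piers with*

$$k\ge c_\nu L\log L.$$

*Proof.* Finiteness follows from Theorem 3.1, and it suffices to treat large $L$. Below, $C$ denotes positive constants depending only on $\nu$.

On the logarithmic scale the samplers form a location family $p(y-t)$, with targets at $t=0$ and $t=L$. Here $p$ is the centered log-gamma density. It is log-concave, with variance $\sigma^2=\psi'(\nu)$, where $\psi$ is the digamma function. Let $F$ be its distribution function, and let

$$p^*(y)=\sigma^{-2}\int_y^\infty zp(z)\,dz$$

be its zero-bias density (Goldstein and Reinert, 1997). Then

$$F(y)\{1-F(y)\}\le Cp^*(y),\qquad p^*(y)\le C(1+|y|)p(y). \tag{5.3}$$

For the first inequality, $E(Y\mid Y>y)\ge E(Y\mid Y>0)$ when $y\ge0$, and the case $y<0$ is symmetric. The second follows from log-concavity in the tails.

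*The stabilizer is close to linear.* The function $h_0(y)=y/\sigma$ has unit variance under every sampler, so $D\ge L/\sigma$. In the other direction,

$$\int h(y)\{p^*(y-L)-p^*(y)\}\,dy=\sigma^{-2}\int_0^L\operatorname{Cov}_t(h,y)\,dt\le L/\sigma.$$

By (5.3), $\int(p^*-p)^2/p<\infty$. Using (2.2) and the Cauchy–Schwarz inequality, replacing $p^*$ by $p$ changes the left side by at most $C$. Hence $D\le L/\sigma+C$.

Let the optimal design have weights $f_j$ at locations $t_j$, and put $e=h_0-h$. Equation (2.4) extends to $g=h_0$ by truncation, so

$$\mathcal I_\xi(e)=2-\frac{2L}{\sigma D}\le\frac CL. \tag{5.4}$$

Define $r(y)=\sum_jf_j\{e(y)-P_{t_j}e\}\,p(y-t_j)$. By (2.5),

$$r(y)=\frac1\sigma\sum_jf_j(y-t_j)p(y-t_j)-\frac{p(y-L)-p(y)}D. \tag{5.5}$$

*The design has no heavy clusters.* Put $p^*_\xi(y)=\sum_jf_jp^*(y-t_j)$. The definition of $r$, together with (5.3) and (5.4), gives

$$\left|\int_y^\infty r\right|^2=\Big|\sum_jf_j\operatorname{Cov}_{t_j}(e,1_{(y,\infty)})\Big|^2\le\frac CL\,p^*_\xi(y).$$

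Integrating (5.5) therefore yields $\sigma p^*_\xi\le1/D+(Cp^*_\xi/L)^{1/2}$, and so $p^*_\xi\le C/L$.

Since $p^*$ is bounded away from zero on $[0,1]$, every unit interval has design mass at most $C/L$. Since $p$ is bounded and unimodal, it follows that $p_\xi\le C/L$. The Cauchy–Schwarz inequality now gives

$$\int p_\xi^2\le\frac CL,\qquad \int r^2\le(\sup p_\xi)\,\mathcal I_\xi(e)\le\frac C{L^2}. \tag{5.6}$$

By (5.5), the function $\sum_jf_j(y-t_j)p(y-t_j)$ also has squared $L^2$ norm at most $C/L^2$.

*Counting the piers.* Let $\hat\xi(u)=\sum_jf_je^{iut_j}$. Stirling's formula gives

$$|\hat p(u)|=|\Gamma(\nu+iu)|/\Gamma(\nu)\ge e^{-2|u|}/C.$$

The Fourier transform of $yp(y)$ is $\hat p(u)\{\psi(\nu+iu)-\psi(\nu)\}$. By the series for $\psi$, the factor in braces has real part at least $u^2/\{\nu(\nu^2+u^2)\}$.

Apply Plancherel's theorem to $p_\xi$ for $|u|\le1$, and to $\sum_jf_j(y-t_j)p(y-t_j)$ for $1\le|u|\le U$. This gives

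$$\int_{-U}^U|\hat\xi(u)|^2\,du\le\frac CL+\frac{Ce^{4U}}{L^2}.$$

On the other hand, the Fejér kernel is nonnegative, so

$$\int_{-U}^U\left(1-\frac{|u|}U\right)|\hat\xi(u)|^2\,du\ge U\sum_jf_j^2\ge\frac Uk.$$

Taking $U=(\log L)/4$ completes the proof. □

## 6. Practical implications and open questions

6.1. **Using the results.** An optimal design depends on the unknown baseline measure, so in practice it must be approximated from a pilot run. Theorems 3.1 and 4.1 suggest searching over finite designs in a range extending beyond the targets. Theorem 2.1 supplies a check on such a search, since every function $g$ gives the lower bound

$$D^2\ge\frac{(\Delta g)^2}{\sup_{\theta\in\Theta}\operatorname{Var}_\theta g}.$$

Our structural results concern the exact optimum. As Section 5.2 shows, a simpler design can be nearly as good.

6.2. **Open questions.** Theorems 3.1 and 4.2 leave one case undecided. We do not know whether a non-normal family, with $T$ unbounded in both directions, can have an infinite optimal design for some particular pair of targets. We also have no upper bound to match Theorem 5.2, and we have proved uniqueness of the design only in Theorems 4.2 and 5.1. Markov chain draws and unequal sampling costs change the criterion and are not covered here.

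## Appendix: Proof of Theorem 3.1

Fix an optimal design $\xi$ and put

$$M(x)=\int\{1+|m(\theta)|\}\,p_\theta(x)\,\xi(d\theta).$$

This Laplace transform is finite $\mu$-almost everywhere, as noted at (2.5). It is therefore finite on an interval $J$ of full $\mu$-measure containing $(x_-,x_+)$. The function $h$ is continuous on $J$. Choose $x_0\le x_1$ in $J$ with $\mu[x_0,x_1]>0$ and $\mu(x_1,\infty)>0$.

For $\theta\ge b$ and $x\le x_1$, we have $p_\theta(x)/p_b(x)\le p_\theta(x_1)/p_b(x_1)$. The right side tends to zero as $\theta\uparrow\omega_+$. Consequently,

$$\int_{x\le x_1}h^2\,dP_\theta\longrightarrow0\qquad(\theta\uparrow\omega_+). \tag{A.1}$$

**Step 1. If $\xi[b,\omega_+)>0$, then $h$ is essentially bounded on $(x_1,\infty)$.**

First, the number

$$K=\sup_{b\le\theta<\omega_+}E_\theta\big(|h|\;\big|\;T\le x_1\big)$$

is finite. Indeed, $h$ is bounded on $[x_0,x_1]$, while $\int_{x<x_0}|h|\,dP_\theta/P_\theta[x_0,x_1]$ is finite at $b$ and nonincreasing in $\theta$.

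For $t>K$, let $A=\{x>x_1:h(x)>t\}$. Since $h\le t$ on the rest of $(x_1,\infty)$,

$$\operatorname{Cov}_\theta(h,1_A)=\int_A\int_{A^c}\{h(x)-h(y)\}\,P_\theta(dy)P_\theta(dx)\ge P_\theta(A)\int_{y\le x_1}(t-h)\,dP_\theta. \tag{A.2}$$

Put $\rho(\theta)=p_\theta(x_1)/p_b(x_1)$. Monotonicity of the likelihood ratio gives $P_\theta(A)\ge\rho(\theta)P_b(A)$ for $\theta\ge b$, and the reverse inequality for $\theta<b$. The right side of (A.2) is thus at least

$$(t-K)\,\rho(\theta)\,P_\theta(T\le x_1)\,P_b(A)\qquad\text{for }\theta\ge b.$$

Because $P_\theta|h|\le1+|m(\theta)|$ on $\Theta$, it is at least

$$-\{1+|m(\theta)|\}\,\rho(\theta)\,P_b(A)\qquad\text{for }\theta<b.$$

Integrate over $\xi$ and apply (2.4). For a constant $\eta>0$ independent of $t$, we obtain

$$\left\{\eta(t-K)-\frac{M(x_1)}{p_b(x_1)}\right\}P_b(A)\le\frac{|P_b(A)-P_a(A)|}D\le\frac{1+\rho(a)}D\,P_b(A).$$

Hence $A$ is null for large $t$. The same argument applies to $-h$, which proves the claim.

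It follows that $h\in L^2(P_\theta)$ for every $\theta\in[b,\omega_+)$, and that $m$ is bounded on this interval.

**Step 2. If $\xi[b,\omega_+)>0$, then $\operatorname{Var}_\theta h\to0$ as $\theta\uparrow\omega_+$.**

By Step 1 and (A.1), it suffices to show that $h$ has a finite limit at $x_+$. Let $s_+$ be the supremum of the piers. We use the bound

$$\int_{\theta\le\theta_0}\{1+|m(\theta)|\}\,p_\theta(x)\,\xi(d\theta)\le M(x_1)e^{\theta_0(x-x_1)},\qquad x\ge x_1. \tag{A.3}$$

There are three cases.

*Case 1: $x_+<\infty$ and $p_\xi(x_+)<\infty$.* By (A.3) and the boundedness of $m$ on $[b,\omega_+)$, we have $x_+\in J$. Thus $h$ is continuous at $x_+$.

*Case 2: $x_+=\infty$ and $s_+<\omega_+$.* For every $\theta_1<s_+$, the function $p_\xi(x)$ is eventually at least a positive multiple of $e^{\theta_1x}$. Together with (A.3), this gives $\int m\,d\pi_x\to m(s_+)$ and $p_a/p_\xi\to0$. The ratio $p_b/p_\xi$ tends to zero if $s_+>b$, and to the finite value $1/\xi\{b\}$ if $s_+=b$. By (2.5), $h$ has a finite limit.

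*Case 3: either $x_+=\infty$ and $s_+=\omega_+$, or $x_+<\infty$ and $p_\xi(x_+)=\infty$.* We show that this case is impossible. Under the second alternative, (A.3) forces $s_+=\omega_+$, and $p_\xi(x)\to\infty$ as $x\uparrow x_+$ by Fatou's lemma.

Under either alternative, $x_+$ is not an atom of $\mu$. Moreover, for every $\theta_0<\omega_+$,

$$\int_{\theta\le\theta_0}(1+|m|)\,d\pi_x\to0,\qquad\frac{p_a(x)+p_b(x)}{p_\xi(x)}\to0\qquad(x\uparrow x_+).$$

Let $B$ be the upper limit of $|m(\theta)|$ as $\theta\uparrow\omega_+$ through the piers. It is finite by Step 1. Equation (2.5) gives $\limsup_{x\uparrow x_+}|h(x)|\le B$. By Step 1 and (A.1),

$$\limsup_{\theta\uparrow\omega_+}P_\theta h^2\le B^2.$$

But $P_\theta h^2=m(\theta)^2+1$ at every pier, by (2.3). Hence $B^2+1\le B^2$, a contradiction.

**Step 3. The support is compact.**

If $\xi[b,\omega_+)=0$, then $s_+\le b$. Otherwise Step 2 and (2.3) give $s_+<\omega_+$. Reflecting $x$ and $\theta$ shows that the infimum $s_-$ of the piers exceeds $\omega_-$. This proves compactness.

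Now $m$ is bounded on the support, so (2.5) defines a continuous function on all of $\mathbb R$. In particular, if $x_+<\infty$, then (A.1) gives $\operatorname{Var}_\theta h\to0$ as $\theta\uparrow\omega_+$, whether or not $\xi$ charges $[b,\omega_+)$.

**Step 4. Infinite support implies (i)–(iii).**

The set $\Omega_h=\{\theta\in\Omega:h\in L^2(P_\theta)\}$ is an interval containing $\Theta$. We claim that its interior contains $[s_-,s_+]$.

If $s_+<b$, then $\Omega_h$ extends to the right of $s_+$ because it contains $b$. If $s_+\ge b$, then (2.5) gives $h(x)=O(e^{\varepsilon x})$ as $x\to\infty$, for every $\varepsilon>0$. Hence $\Omega_h\supset[b,\omega_+)$, and again $\Omega_h$ extends to the right of $s_+$. The left end is treated by reflection.

The function $\theta\mapsto\operatorname{Var}_\theta h$ is real analytic in the interior of $\Omega_h$. If there are infinitely many piers, they accumulate in $[s_-,s_+]$. By (2.3), the variance is then identically one in that interior. Continuity gives (iii).

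If $x_+<\infty$ or $\xi[b,\omega_+)>0$, Steps 2 and 3 show that this same variance tends to zero at $\omega_+$, which is impossible. Thus $x_+=\infty$ and $\xi[b,\omega_+)=0$. By reflection, $x_-=-\infty$ and $\xi(\omega_-,a]=0$. These are (i) and (ii). □
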